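# THE SHARP STRONG CONVEXITY THRESHOLD FOR THE ACCELERATED POSITIVE-INDEFINITE PROXIMAL ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of the accelerated positive-indefinite proximal ADMM of Liu, Chen, Zheng, Zhang and Wan were stated to converge at the rate $O(1/\sqrt K)$ on strongly convex problems. We determine the true worst-case exponent. Let $\gamma\in(0,1)$ be the dual step factor. Let $\sigma\in[0,1)$ bound the negative part of the proximal matrix, and let $\mu>0$ be the total modulus of strong convexity, both relative to the penalty term. On strongly convex problems with a KKT point, the distance to the solution is $O(K^{\kappa_*-1/2})$, where
$$\kappa_*=\frac{\max\{0,\ \sigma-\mu/2-\sqrt{(1+\gamma)\mu}\}}{2(1-\gamma)}.$$
No smaller exponent holds uniformly in the dimension, so the stated rate holds uniformly exactly when $\kappa_*=0$. We also obtain the sharp exponents for the objective values and the violation of constraints. If $\sigma>\mu/2+\sqrt{2\mu}$ and $\gamma$ is close to $1$, the iterates tend to infinity on a fixed finite-dimensional strongly convex problem. If $\sigma\le\mu/2+\sqrt{2\mu}$, they converge for every $\gamma\in(0,1)$.

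**Keywords.** ADMM; Indefinite proximal term; Lower bound; Nonergodic convergence rate; Strong convexity.

## 1. INTRODUCTION

We study the two-block problem
$$\min\{f(x)+g(y)\mid Ax+By=b\},\tag{1.1}$$
where $A,B$ are nonzero linear maps and $f,g$ are proper, convex and lower semicontinuous. Set constraints on $x$ and $y$ are included in $f$ and $g$.

The alternating direction method of multipliers (ADMM) [1] minimizes the augmented Lagrangian of (1.1) in one block at a time. A proximal term is often added to a subproblem, and this term need not be positive semidefinite. Li, Sun and Toh [2] offset an indefinite term by the curvature of the objective and of the penalty. He, Ma and Yuan [3] showed that the proximal parameter of the linearized ADMM can be multiplied by any factor above $3/4$. Chen, Wang, He and Lv [4] allowed a relaxed dual step. These results concern a constant penalty.

Li and Lin [5] combined extrapolation with a growing penalty and proved a nonergodic $O(1/K)$ rate. Liu, Chen, Zheng, Zhang and Wan [6] added an indefinite proximal term to that scheme. Their method, APIPL-ADMM, is
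$$\begin{cases}
v_k=y_k+\frac{\theta_k(1-\theta_{k-1})}{\theta_{k-1}}(y_k-y_{k-1}),\\
x_{k+1}\in\arg\min_x\big\{f(x)+\langle\lambda_k,Ax\rangle+\frac{\beta}{2\theta_k}\|Ax+Bv_k-b\|^2\big\},\\
y_{k+1}\in\arg\min_y\big\{g(y)+\langle\lambda_k,By\rangle+\frac{\beta}{2\theta_k}\|Ax_{k+1}+By-b\|^2+\frac12\|y-y_k\|_{D_0}^2\big\},\\
\lambda_{k+1}=\lambda_k+\beta\gamma(Ax_{k+1}+By_{k+1}-b).
\end{cases}\tag{1.2}$$
Here $\beta>0$, $1/\theta_k=1+(1-\gamma)k$, $y_{-1}=y_0$, and $D_0=D-(1-\tau)\beta B^\top B$ with $D\succ0$ and $\tau\in(0,1]$. We take $\gamma\in(0,1)$, since $\gamma=1$ gives no extrapolation.

Theorem 3.1 of [6] states the rate $O(1/K)$ for the objective values and the violation of constraints. Theorem 3.2 of [6] states the rate $O(1/\sqrt K)$ for the iterates whenever $f$ and $g$ are strongly convex, with moduli $\iota_1,\iota_2>0$. Both rest on [6, Lemma 3.3]. Its proof discards the term $-\theta_k^{-1}\|y_{k+1}-y_k\|_{D_0}^2$, which can be positive.

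We ask how much strong convexity makes these rates true, and what replaces them when there is less. Suppose $D_0\succeq-\sigma\beta B^\top B$, which always holds with $\sigma=1-\tau$, and put
$$\mu=\frac1\beta\Big(\frac{\iota_1}{\|A\|^2}+\frac{\iota_2}{\|B\|^2}\Big),\qquad
\kappa_*=\frac{\max\{0,\ \sigma-\mu/2-\sqrt{(1+\gamma)\mu}\}}{2(1-\gamma)}.\tag{1.3}$$
For $\sigma\in[0,1)$ and strongly convex problems with a KKT point, we prove the following.

1. The distance to the solution, the objective error and the violation of constraints are $O(K^{\kappa_*-1/2})$, $O(K^{2\kappa_*-1})$ and $O(K^{\kappa_*-1})$ (Theorem 3.1). The last two bounds need only one strongly convex block.
2. None of these exponents can be lowered uniformly over the problem class (Theorems 4.1 and 4.3). When $\kappa_*>0$, the examples lie in a Hilbert space, or in a dimension that grows with $K$.
3. If $\sigma>\mu/2+\sqrt{2\mu}$ and $\gamma$ is close to $1$, all three errors tend to infinity on a fixed finite-dimensional problem. Dimension five suffices if $\sigma>2\sqrt\mu$ (Theorem 4.2). The condition $\sigma>\mu/2+\sqrt{2\mu}$ is sharp (Corollary 4.1).

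Thus the two theorems of [6] fail as stated, even on strongly convex problems. On such problems their rates hold uniformly exactly when
$$\mu\ge\big(\sqrt{1+\gamma+2\sigma}-\sqrt{1+\gamma}\big)^2 .$$
For small $\sigma$ this threshold is about $\sigma^2/(1+\gamma)$. Absorbing the discarded term directly into the strong convexity would require a modulus of order $\sigma$.

Schemes whose parameters are tuned to the modulus reach $O(1/K^2)$ in the objective [7, 8], which is optimal for first-order methods [9]. Indefinite terms have also been used in an accelerated augmented Lagrangian method [10] and in a Halpern-accelerated ADMM [11]. These works concern other iterations. To our knowledge, no threshold of the above kind has been published for (1.2).

Our upper bound starts from the energy of [5]. Allowing an energy to grow polynomially is familiar from subcritical Nesterov schemes [12]. The additional step here is a second use of the convexity of $g$, which lets a squared term in the energy identity offset the indefinite term. Our examples use convex interpolation [13] along rotating trajectories. Goujaud, Taylor and Dieuleveut [14] used this idea to construct cycles of the heavy-ball method. The trajectories here have a varying frequency and amplitude, and the multiplier rotates separately from the primal variable.

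## 2. PRELIMINARIES

All spaces are real Hilbert spaces and all linear maps are bounded. We write $\|y\|_M^2=\langle My,y\rangle$ and $\Delta u_k=u_k-u_{k-1}$. We use the identities
$$2\langle\Delta u_k,u_k\rangle=\Delta\|u_k\|^2+\|\Delta u_k\|^2,\qquad
\Delta\langle u_k,u_k'\rangle=\langle\Delta u_k,u'_k\rangle+\langle u_{k-1},\Delta u_k'\rangle .\tag{2.1}$$

**Definition 2.1.** A function $f$ has *modulus* $\iota\ge0$ if $f-\frac\iota2\|\cdot\|^2$ is convex. A *KKT point* of (1.1) is a triple $(x^*,y^*,\lambda^*)$ with $-A^\top\lambda^*\in\partial f(x^*)$, $-B^\top\lambda^*\in\partial g(y^*)$ and $Ax^*+By^*=b$.

**Assumption 2.1.** Problem (1.1) has a KKT point, the subproblems in (1.2) have solutions, and $\gamma\in(0,1)$. The map $D_0$ is self-adjoint, and $M:=D_0+\sigma\beta B^\top B\succeq0$ for some $\sigma\in[0,1)$. The functions $f,g$ have moduli $\iota_1,\iota_2\ge0$, not both zero.

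We put $\mu_1=\iota_1/(\beta\|A\|^2)$ and $\mu_2=\iota_2/(\beta\|B\|^2)$, so that $\mu=\mu_1+\mu_2>0$. The initial error is measured by
$$R^2=\beta\|B(y_0-y^*)\|^2+\|y_0-y^*\|_M^2+\beta^{-1}\|\lambda_0-\lambda^*\|^2 .$$

The next lemma is the standard convex interpolation argument; see [13].

**Lemma 2.1.** *Let vectors $x_k,n_k$ and numbers $F_k\ge0$ be given for $k\ge1$. Put $x_*=0$ and $F_*=0$. Suppose that*
$$S_{jk}:=F_j-F_k+\langle n_k,x_k-x_j\rangle\ge0\qquad\text{for all }k\ge1,\ j\in\{*,1,2,\dots\}.$$
*Then there is a convex lower semicontinuous $f_0\ge0$ with $f_0(0)=0$ and $n_k\in\partial f_0(x_k)$ for all $k$.*

*Proof.* Take $f_0(x)=\max\{0,\sup_k(F_k+\langle n_k,x-x_k\rangle)\}$. The hypotheses give $f_0(x_j)=F_j$ for every $j$, including $j=*$. □

## 3. CONVERGENCE RATE ANALYSIS

Assumption 2.1 holds throughout this section. The letter $C$ denotes constants that depend only on $\gamma,\sigma,\mu$.

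We first normalize the problem. Replace $f$ by $\beta^{-1}[f(x^*+\cdot)-f(x^*)+\langle\lambda^*,A\,\cdot\rangle]$, and treat $g$ likewise. Replace $\lambda_k$ by $(\lambda_k-\lambda^*)/\beta$, and divide $D_0$, $M$ and $R^2$ by $\beta$. We may thus assume that $\beta=1$, $b=0$, the KKT point is the origin, and $f,g\ge0$ vanish there.

Let $a=1-\gamma$ and $t_k=\gamma+ak=1/\theta_{k-1}$. The auxiliary variables are
$$\xi_k=-Ax_k,\quad \eta_k=By_k,\quad r_k=\eta_k-\xi_k,\quad d_k=\Delta\eta_k,\quad z_k=\eta_{k-1}+t_kd_k,$$
$$\hat\lambda_k=\lambda_{k-1}+t_kr_k,\quad p_k=\hat\lambda_k-\Delta z_k,\quad q_k=\sigma d_k-\hat\lambda_k,\quad e_k=\Delta\hat\lambda_k-\Delta z_k .$$

**Lemma 3.1.** *Scheme (1.2) is equivalent to*
$$-A^\top p_k\in\partial f(x_k),\qquad B^\top q_k-M\Delta y_k\in\partial g(y_k),\qquad \Delta\lambda_k=\gamma r_k\qquad(k\ge1).\tag{3.1}$$
*Moreover,*
$$\lambda_k=(1-\gamma/t_k)\lambda_{k-1}+(\gamma/t_k)\hat\lambda_k\qquad(k\ge1),\tag{3.2}$$
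$$\xi_k+(t_k-1)\Delta\xi_k=z_k-\Delta\hat\lambda_k=z_{k-1}-e_k,\qquad p_k=\hat\lambda_{k-1}+e_k\qquad(k\ge2).\tag{3.3}$$

*Proof.* We have $\Delta z_k=t_kd_k-(t_{k-1}-1)d_{k-1}=t_k(\eta_k-Bv_{k-1})$. Hence $p_k=\lambda_{k-1}+t_k(Bv_{k-1}-\xi_k)$. Both subproblems are convex, because $t_k\ge1>\sigma$ for $k\ge1$. Their optimality conditions are the inclusions in (3.1).

Identity (3.2) follows from the definition of $\hat\lambda_k$. Since $t_{k-1}-\gamma=t_k-1$, we get $\Delta\hat\lambda_k=r_k+(t_k-1)\Delta r_k$, and (3.3) follows. □

Put $G_k=f(x_k)+g(y_k)$ and $m_k=\frac{\mu_1}2\|\xi_k\|^2+\frac{\mu_2}2\|\eta_k\|^2$. Strong convexity gives $m_k\le G_k$. Together with (3.1) and $M\succeq0$, it also gives
$$\Delta f(x_k)+\tfrac{\mu_1}2\|\Delta\xi_k\|^2\le\langle p_k,\Delta\xi_k\rangle\qquad(k\ge2),\tag{3.4}$$
$$\Delta g(y_k)+\tfrac{\mu_2}2\|d_k\|^2\le\langle q_k,d_k\rangle\qquad(k\ge2),\tag{3.5}$$
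$$G_k+m_k+\tfrac12\Delta\|y_k\|_M^2\le J_k:=\langle p_k,\xi_k\rangle+\langle q_k,\eta_k\rangle\qquad(k\ge1).\tag{3.6}$$
Let $w=\sqrt{(1+\gamma)\mu}$ and $c=a\kappa_*\in[0,\frac12)$. Define
$$H_k=t_kG_k+\tfrac12\|z_k\|^2+\tfrac12\|\hat\lambda_k\|^2+\tfrac{c}{2\gamma}\|\lambda_k\|^2+\tfrac{1-c}2\|y_k\|_M^2,\qquad N_k^2=\max\{R^2,H_1,\dots,H_k\}.$$

**Lemma 3.2.** *For $k\ge1$,*
$$\|z_k\|+\|\hat\lambda_k\|+\|\lambda_k\|+t_k(\|r_k\|+\|d_k\|)+\sqrt{t_k}\,(\|\xi_k\|+\|\eta_k\|)\le CN_k.\tag{3.7}$$
*Also $N_k\le C_kR$, where $C_k$ depends only on $k,\gamma,\sigma,\mu$.*

*Proof.* The bounds on $z_k$ and $\hat\lambda_k$ are immediate. Then (3.2) bounds $\lambda_k$, and hence $t_kr_k=\hat\lambda_k-\lambda_{k-1}$. The inequality $m_k\le N_k^2/t_k$ bounds one of $\xi_k,\eta_k$, and the other differs from it by $r_k$. Finally $t_kd_k=z_k-\eta_{k-1}$. This proves (3.7).

Monotonicity of the subdifferentials gives $\langle p_k,\xi_k\rangle\ge0$ and $\langle q_k,\eta_k\rangle\ge\langle M\Delta y_k,y_k\rangle$. Therefore $\|\xi_k\|\le\|Bv_{k-1}\|+\|\lambda_{k-1}\|$ and
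$$(t_k-\sigma)\|\eta_k\|^2+\|y_k\|_M^2\le\langle t_k\xi_k-\lambda_{k-1}-\sigma\eta_{k-1},\eta_k\rangle+\langle My_{k-1},y_k\rangle .$$
By induction, $\|\xi_k\|$, $\|\eta_k\|$, $\|y_k\|_M$ and $\|\lambda_k\|$ are at most $C_kR$. Then (3.6) bounds $G_k$. □

The next lemma is the main estimate.

**Lemma 3.3.** *There are numbers $\varepsilon_k$ with $|\varepsilon_k|\le Ct_k^{-1/2}N_k^2$ such that*
$$\Delta(H_k-\varepsilon_k)\le\frac{2c}{t_k}H_k+Ct_k^{-3/2}N_k^2\qquad(k\ge2).$$

*Proof.* Write $t=t_k$. Call a sequence *negligible* if it has the form $\Delta\varepsilon_k+\varepsilon_k'$ with
$$|\varepsilon_k|\le Ct^{-1/2}N_k^2,\qquad|\varepsilon_k'|\le C\big(t^{-3/2}N_k^2+t^{-1}N_k\|e_k\|\big).$$
We write $\simeq$ and $\lesssim$ for equality and inequality up to a negligible sequence.

By (3.7) and $t_kG_k\le N_k^2$, the differences of $G_k$, $g(y_k)$, $\langle z_k,\eta_k\rangle$ and $\langle\hat\lambda_k,\eta_k\rangle$ are negligible. Also $\|e_k\|\le CN_k$, and
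$$X_{k-1}/t\simeq X_k/t\quad\text{whenever }|X_k|\le CN_k^2\text{ for all }k\ge1.\tag{3.8}$$
We have $td_k=z_k-\eta_{k-1}$, and (3.3) gives $t\Delta\xi_k=z_{k-1}-e_k-\xi_{k-1}$. Hence
$$\langle d_k,z_k\rangle\simeq(t-1)\|d_k\|^2\simeq(t-1)\|\Delta\xi_k\|^2\simeq\|z_k\|^2/t.\tag{3.9}$$

We need three more relations. First, (3.3) and (2.1) give the exact identity
$$\begin{aligned}(t-1)\big(\langle p_k,\Delta\xi_k\rangle+\langle q_k,d_k\rangle\big)+J_k
&=\langle p_k+q_k,z_k\rangle-\langle p_k,\Delta\hat\lambda_k\rangle\\
&=-\tfrac12\Delta\big(\|z_k\|^2+\|\hat\lambda_k\|^2\big)-\tfrac12\|e_k\|^2+\sigma\langle d_k,z_k\rangle .\end{aligned}\tag{3.10}$$

Second, $J_k=\langle\sigma d_k-\Delta z_k,\eta_k\rangle-\langle\hat\lambda_{k-1}+e_k,r_k\rangle$. By (2.1), $-\langle\Delta z_k,\eta_k\rangle\simeq\langle z_{k-1},d_k\rangle$. Thus
$$J_k\simeq\frac1t\big(\langle z_{k-1},z_k\rangle-\langle\hat\lambda_{k-1},\hat\lambda_k\rangle+\langle\hat\lambda_{k-1},\lambda_{k-1}\rangle\big).$$
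With $X_k=\|z_k\|^2-\|\hat\lambda_k\|^2$, the first two terms in the bracket sum to
$$\tfrac12(X_k+X_{k-1})+\tfrac12\langle e_k,\Delta\hat\lambda_k+\Delta z_k\rangle.$$
Now apply (3.8) and the equality $\hat\lambda_k/t=\lambda_{k-1}/t+\Delta\lambda_k/\gamma$. We obtain
$$J_k\simeq\frac1t\big(\|z_k\|^2-\|\hat\lambda_k\|^2+\|\lambda_k\|^2\big)+\frac1{2\gamma}\Delta\|\lambda_k\|^2.\tag{3.11}$$

Third, two applications of (2.1) give
$$\langle q_k,d_k\rangle\simeq-\langle\hat\lambda_k,d_k\rangle\simeq\langle e_k+\Delta z_k,\eta_{k-1}\rangle\simeq\langle e_k,\eta_k\rangle-\|z_k\|^2/t.\tag{3.12}$$

Add (3.4), (3.5) and (3.6) with the weights $t-1$, $t-1+w$ and $1-c$. Note that
$$(t-1)\Delta G_k+(1-c)G_k=\Delta(t_kG_k)-\gamma\Delta G_k+(\gamma-c)G_k .$$
Using (3.9)–(3.12) and dropping $-c\|\lambda_k\|^2/t$, we find
$$\begin{aligned}\Delta H_k\lesssim{}&\Big(\sigma-\frac\mu2-w-c\Big)\frac{\|z_k\|^2}t+c\,\frac{\|\hat\lambda_k\|^2}t+2cG_k\\
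&-\big[(\gamma+c)G_k+(1-c)m_k\big]-\tfrac12\|e_k\|^2+w\langle e_k,\eta_k\rangle .\end{aligned}$$
By (1.3), $\sigma-\mu/2-w\le2c$. So the first line on the right is at most $2cH_k/t$. The square bracket is at least $(1+\gamma)m_k\simeq\frac12w^2\|\eta_k\|^2$. Hence
$$\Delta H_k\lesssim\frac{2c}tH_k-\frac12\|e_k-w\eta_k\|^2 .$$
The part of the error that contains $e_k$ is absorbed by the last term. Indeed, (3.7) and Young's inequality give
$$Ct^{-1}N_k\|e_k\|\le\tfrac12\|e_k-w\eta_k\|^2+C't^{-3/2}N_k^2 .\qquad\square$$

We state the resulting rates in the original variables.

**Theorem 3.1.** *Under Assumption 2.1, there is $C=C(\gamma,\sigma,\mu)$ such that, for all $K\ge1$,*
$$\iota_1\|x_K-x^*\|^2+\iota_2\|y_K-y^*\|^2\le CR^2K^{2\kappa_*-1},$$
$$\|Ax_K+By_K-b\|\le C\beta^{-1/2}RK^{\kappa_*-1},$$
$$|f(x_K)+g(y_K)-f(x^*)-g(y^*)|\le C\big(R^2+\beta^{-1/2}R\|\lambda^*\|\big)K^{2\kappa_*-1}.$$

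*Proof.* We work with the normalized problem. Put $E_k=H_k-\varepsilon_k$. Lemma 3.3 gives
$$(1-2c/t_k)E_k\le E_{k-1}+Ct_k^{-3/2}N_k^2 .$$
Choose $k_1=k_1(\gamma,\sigma,\mu)$ so that $|\varepsilon_k|\le N_k^2/2$ and $2c/t_k+2Ct_k^{-3/2}\le1/2$ for $k\ge k_1$. Let $\bar E_k=\max\{N_{k_1}^2,E_{k_1},\dots,E_k\}$. Then $N_k^2\le\bar E_k+N_k^2/2$, so $N_k^2\le2\bar E_k$.

For $k>k_1$, the number $\bar E_k$ equals $\bar E_{k-1}$ or $E_k$. In both cases
$$\big(1-2c/t_k-2Ct_k^{-3/2}\big)\bar E_k\le\bar E_{k-1}.$$
We have $\sum_{k\le K}1/t_k=a^{-1}\log K+O(1)$ and $\sum_k t_k^{-3/2}<\infty$. Lemma 3.2 gives $\bar E_{k_1}\le CR^2$ and covers $K\le k_1$. Hence
$$N_K\le CRK^{\kappa_*}.\tag{3.13}$$
Thus $G_K\le CR^2K^{2\kappa_*-1}$ and $\|r_K\|\le CRK^{\kappa_*-1}$.

In the original variables, $\beta G_K$ equals the objective error plus $\langle\lambda^*,Ax_K+By_K-b\rangle$. It is at least $\frac{\iota_1}2\|x_K-x^*\|^2+\frac{\iota_2}2\|y_K-y^*\|^2$. The three bounds follow. □

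**Remark 3.1.** The LASSO model and parameters in [6, Section 4] satisfy $\mu\ge1/\beta>1/9$ and allow $\sigma=1/5$. Hence $\kappa_*=0$. For these data, scheme (1.2) does have the rate $O(1/K)$ in the objective values and the violation of constraints.

## 4. WORST-CASE EXAMPLES

Fix $\sigma\in[0,1)$ and $\mu_1,\mu_2\ge0$ with $\mu=\mu_1+\mu_2>0$. All our examples have the form
$$\min\{f(x)+g(y)\mid y-x=0\},\qquad\beta=1,\qquad D_0=-\sigma I,\tag{4.1}$$
where $f,g\ge0$ have moduli $\mu_1,\mu_2$ and vanish at $0$. The origin is then a KKT point, and the subproblems have unique solutions. Also $\xi_k=x_k$, $\eta_k=y_k$ and $M=0$.

Any other $\beta$ is obtained by multiplying $f,g,\lambda_k,D_0$ by $\beta$. The proximal matrix is allowed in [6] whenever $\sigma<1-\tau$, with $D=(1-\tau-\sigma)\beta I$.

We first choose a trajectory and then fit a problem to it. Let $(y_k)_{k\ge0}$ and $(\lambda_k^\perp)_{k\ge0}$ be sequences in a Hilbert space $\mathcal V$, with $y_{-1}=y_0$. Identify $y_k$ with $(y_k,0)\in\mathcal V\times\mathcal V$, and mark the two components of a vector by $\parallel$ and $\perp$. Define
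$$\lambda_0^\parallel=0,\qquad\lambda_k^\parallel=(1-\gamma/t_k)\lambda_{k-1}^\parallel+(\gamma/t_k)(\sigma d_k-\mu_2y_k).\tag{4.2}$$
Put $r_k=\Delta\lambda_k/\gamma$, $x_k=y_k-r_k$ and $n_k=p_k-\mu_1x_k$, with the auxiliary variables of Section 3. Then
$$\hat\lambda_k^\parallel=\sigma d_k-\mu_2y_k,\qquad r_k^\parallel=(\hat\lambda_k^\parallel-\lambda_{k-1}^\parallel)/t_k,\tag{4.3}$$
$$n_k=\big(\sigma d_k-\mu y_k-\Delta z_k+\mu_1r_k^\parallel,\ \ \lambda_{k-1}^\perp+(t_k+\mu_1)r_k^\perp\big).\tag{4.4}$$

**Lemma 4.1.** *Let $F_k\ge0$, and define $S_{jk}$ as in Lemma 2.1. Suppose that $\inf_jS_{jk}$ is finite for every $k$ and nonnegative for all large $k$. Then some problem (4.1) on $\mathcal V\times\mathcal V\times\mathbb R$ has a run of (1.2) whose first two components are $(x_k,y_k,\lambda_k)$.*

*Proof.* For $\ell_0>0$, define $u_k=\ell_{k-1}/(t_k+\mu_1+1)$ and $\ell_k=\ell_{k-1}-\gamma u_k$. The sequence $(u_k)$ is positive, strictly decreasing and proportional to $\ell_0$. Append the coordinates $u_k,0,\ell_k$ to $x_k,y_k,\lambda_k$, respectively. The relation $\Delta\lambda_k=\gamma r_k$ persists, and the new coordinate of $n_k$ is $u_k$.

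Add $u_k^2/2$ to $F_k$. Then $S_{jk}$ increases by $(u_j-u_k)^2/2$, where $u_*=0$. For fixed $k$ we have $\inf_{j\ne k}|u_j-u_k|>0$. Only finitely many $k$ need correction, so a large $\ell_0$ makes every $S_{jk}$ nonnegative.

Take $f=f_0+\frac{\mu_1}2\|\cdot\|^2$ with $f_0$ from Lemma 2.1. Then $p_k\in\partial f(x_k)$. Take $g=\frac{\mu_2}2\|\cdot\|^2$ on $\mathcal V\times\{0\}\times\{0\}$ and $g=+\infty$ elsewhere. By (4.3), $q_k^\parallel=\mu_2y_k$, so $q_k\in\partial g(y_k)$. Thus (3.1) holds. □

Our trajectories are translates of two complex-valued functions $U$ and $Z$. We use the inner product $\langle\Phi,\tilde\Phi\rangle=\operatorname{Re}\int\overline\Phi\tilde\Phi$ in one of two settings.

- *The line.* Here $\mathcal V=L^2(\mathbb R;\mathbb C)$, and $U,Z$ are smooth with compact support.
- *The circle.* Here $\mathcal V$ is the complex span of finitely many Fourier modes on $\mathbb R/T\mathbb Z$, and $U,Z\in\mathcal V$.

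Write $\Phi_s=\Phi(\cdot+s)$ and $W=Z''$. Define the smooth even functions
$$P(\delta)=\langle-U''-\mu U,U_\delta\rangle,\qquad Q(\delta)=\langle W,W_\delta\rangle,\qquad\Psi=P-Q,$$
and the number
$$\Gamma=-\tfrac12\Psi''(0)=\tfrac12\big(\|U''\|^2-\mu\|U'\|^2-\|W'\|^2\big).$$
We call $(U,Z)$ *admissible* if $\Gamma>0$, $\Psi(0)>0$, and $\Psi(\delta)<\Psi(0)$ at every nonzero point $\delta$ of the line or circle.

**Lemma 4.2.** *For every $w>\mu$, there are admissible pairs on the line for which*
$$\big(\|U\|^2,\|U'\|^2,\|U''\|^2,\|W\|^2,\|W'\|^2\big)\quad\text{is arbitrarily close to}\quad(1,w,w^2,w-\mu,0).$$

*Proof.* Fix a smooth even $\psi\ge0$ with compact support and $\|\psi\|=1$. Put $\chi(\delta)=\langle\psi,\psi_\delta\rangle$. Then $\chi''(0)<0$ and $|\chi(\delta)|<1$ for $\delta\ne0$.

Let $U(x)=L^{-1/2}e^{i\sqrt w x}\psi(x/L)$. The first three quantities tend to $1,w,w^2$ as $L\to\infty$. Since $\langle U,U_\delta\rangle=\chi(\delta/L)\cos(\sqrt w\delta)$, we have
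$$P(\delta)=\big[(w-\mu)\chi-L^{-2}\chi''\big](\delta/L)\,\cos(\sqrt w\delta)+2\sqrt wL^{-1}\chi'(\delta/L)\sin(\sqrt w\delta).$$
Hence $P(\delta)^2\le\Xi_L(\delta/L)$, with equality at $0$, where
$$\Xi_L=\big[(w-\mu)\chi-L^{-2}\chi''\big]^2+4wL^{-2}(\chi')^2 .$$
The even functions $\Xi_L$ converge in $C^2$ to $(w-\mu)^2\chi^2$. For large $L$ they therefore have a strict nondegenerate global maximum at $0$. Since $P(0)>0$, there is $c_L>0$ with
$$P(0)-P(\delta)\ge c_L\min\{\delta^2,1\}.\tag{4.5}$$

Let $\omega$ be the function $\psi-L^{-1}\psi(\cdot/L)$, scaled to norm $1$. It is even and has integral zero. So it is the second derivative of a smooth function with compact support. Since $\|L^{-1}\psi(\cdot/L)\|=L^{-1/2}$, we have $\langle\omega,\omega_\delta\rangle\ge-\epsilon_L$ for all $\delta$, where $0<\epsilon_L\to0$.

Set $V=P(0)/(1+2\epsilon_L)$ and $W=\sqrt{V/L'}\,\omega(\cdot/L')$. Then $\|W\|^2=V$, $\Psi(0)>0$, and
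$$Q(0)-Q(\delta)\le\min\{(1+\epsilon_L)V,\ \tfrac12\|W'\|^2\delta^2\}.$$
Outside the support of $P$, the first bound is less than $P(0)-P(\delta)=P(0)$. As $L'\to\infty$ we have $\|W'\|\to0$. So for large $L'$, the second bound and (4.5) give $\Gamma>0$ and $\Psi(\delta)<\Psi(0)$ at the nonzero points of that support. It remains to choose first $L$ and then $L'$ large. □

Now let $\kappa>0$ be a trial exponent, and write $c=a\kappa$ for the rest of this section. Put
$$h_k=t_k^{-1/2},\qquad s_k=2\sqrt{t_k}/a,\qquad\alpha_k=t_k^{\kappa-1/2}.$$
For a constant $F\ge0$, we choose
$$y_k=\alpha_kU_{s_k},\qquad\lambda_k^\perp=\gamma\alpha_k\Big[Z'+h_k\Big(\tfrac12Z''-\big(c-\tfrac a2\big)Z\Big)\Big]_{s_k},\qquad F_k=F\alpha_k^2 .\tag{4.6}$$

**Lemma 4.3.** *Let $X=-U''-\mu U$ and $Y=U'''-(2c+\frac{1+\gamma}2-\sigma)U'$. As $k\to\infty$, with $h=h_k$ and $s=s_k$,*
$$x_k=\alpha_k\big(U_s+\epsilon_k,\ -h(W_s+\epsilon'_k)\big),$$
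$$n_k=\alpha_k\big(X_s+hY_s+o(h),\ \ h^{-1}(W_s+\gamma hZ'_s+o(h))\big).$$
*Each of $\epsilon_k,\epsilon'_k$ has the form $h^2\Phi_s+\tilde\epsilon_k$. Here $\Phi$ is a fixed linear combination of $U$, $Z$ and their derivatives, $\tilde\epsilon_k=o(h)$, and $\Delta\tilde\epsilon_k=o(h^3)$.*

*Proof.* Treat $k$ as a real variable and write $\alpha=\alpha_k$. For every such combination $\Phi$,
$$\frac{d}{dk}\big(\alpha h^m\Phi_s\big)=\alpha h^{m+1}\Phi'_s+\Big(c-\frac{(m+1)a}2\Big)\alpha h^{m+2}\Phi_s .$$
Taylor's formula therefore expands differences of the sequences (4.6) to any order in $h$. In particular, $d_k$ and $d_{k-1}$ both equal $\alpha hU'_s+O(\alpha h^2)$, and
$$\Delta d_k=\alpha\Big[h^2U''+h^3\Big(\big(2c-\tfrac{3a}2\big)U'-U'''\Big)\Big]_s+O(\alpha h^4).$$
Since $\Delta z_k=t_k\Delta d_k+(1+a)d_{k-1}$, it follows that
$$\sigma d_k-\mu y_k-\Delta z_k=\alpha\big(X_s+hY_s+O(h^2)\big).\tag{4.7}$$

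In the expansion of $r_k^\perp=\Delta\lambda_k^\perp/\gamma$, the terms of order $\alpha h^2$ cancel by the choice (4.6). Thus
$$r_k^\perp=\alpha h\big(W_s+h^2\Phi_s+h^3\tilde\Phi_s+O(h^4)\big)$$
for fixed combinations $\Phi,\tilde\Phi$. The last two terms in the bracket have differences $O(h^4)$. With (4.4), this proves the claims for the second components.

By (4.2), $\lambda_k^\parallel$ is a convex combination of $0,\hat\lambda_1^\parallel,\dots,\hat\lambda_k^\parallel$. The sequence $\alpha_k$ is monotone and $\alpha/h=t_k^\kappa\to\infty$. Hence
$$\lambda_k^\parallel=O(1+\alpha)=o(\alpha/h),\qquad r_k^\parallel=O\big((1+\alpha)/t_k\big)=o(\alpha h).\tag{4.8}$$
Now (4.4) and (4.7) give the first component of $n_k$. Finally,
$$\epsilon_k=-r_k^\parallel/\alpha=\mu_2h^2U_s+(\lambda_{k-1}^\parallel-\sigma d_k)/(t_k\alpha).$$
The last numerator is $o(\alpha/h)$, and its difference is $\gamma r_{k-1}^\parallel-\sigma\Delta d_k=o(\alpha h)$. The denominator changes by a factor $1+O(h^2)$ at each step. This gives the claims for $\epsilon_k$. □

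The leading part of $S_{jk}/\alpha_k^2$ will be the function
$$\Omega(\rho,\varphi)=F(\rho^{4\kappa-2}-1)+\Psi(0)-\rho^{2\kappa-1}P(\varphi)+\rho^{2\kappa-2}Q(\varphi).$$
On the line we take $F=0$. On the circle we assume $\kappa>1$ and take
$$\nu=\frac{2\kappa-2}{2\kappa-1}\in(0,1),\qquad F=\frac{P(0)-\nu Q(0)}2 .$$
For an admissible pair this $F$ is positive, and $\partial_\rho\Omega(1,0)=0$. In both settings, define
$$\Lambda_0=\gamma\|W\|^2-\|U''\|^2-\Big(2c+\frac{1+\gamma}2-\sigma\Big)\|U'\|^2,$$
$$\Lambda=\Lambda_0-\frac a2\,\partial_\rho\Omega(1,0)=\Lambda_0+\Big(c-\frac a2\Big)(P(0)-2F)-(c-a)Q(0).$$
On the circle, $\Lambda=\Lambda_0$.

**Lemma 4.4.** *For each admissible pair on the circle, there is $\kappa_0>1$, independent of $\gamma$, with the following property. If $\kappa\ge\kappa_0$, then $\Omega(\rho,\varphi)>0$ for all $\rho\ge0$ and $|\varphi|\le T/2$, except at $(1,0)$.*

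*Proof.* In the variable $\zeta=\rho^{2\kappa-1}$,
$$\Omega=\Big[\tfrac12\Psi(0)(\zeta-1)^2+\zeta\big(\Psi(0)-\Psi(\varphi)\big)\Big]+\Big[\tfrac{1-\nu}2Q(0)(\zeta^2-1)+(\zeta^\nu-\zeta)Q(\varphi)\Big].$$
The first bracket is at least a positive multiple of $(\zeta-1)^2+\varphi^2$. The second bracket and its gradient vanish at $(1,0)$. As $\nu\to1$, the second bracket tends to zero in $C^2$ near $(1,0)$, and its quotient by $1+\zeta^2$ tends to zero uniformly. So for $\nu$ near $1$, its absolute value is at most half of the first bracket. □

**Lemma 4.5.** *Let $(U,Z)$ be admissible, and suppose $|\Lambda|<\Gamma$. On the circle, suppose also that $\kappa\ge\kappa_0$ and*
$$2\Gamma\,\Psi(0)\,(c-a/2)^2\,T^2>\Lambda^2.\tag{4.9}$$
*Then the sequences (4.6) satisfy the hypotheses of Lemma 4.1.*

*Proof.* Suppose that $S_{jk}<0$ along a sequence of pairs with $k\to\infty$. Necessarily $j\ne k$. For $j\ne*$, put $h=h_k$, $\delta=s_j-s_k$ and $\rho=\sqrt{t_j/t_k}$. Then
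$$\rho-1=ah\delta/2,\qquad\rho^2-1=ah^2(j-k),\qquad\alpha_j/\alpha_k=\rho^{2\kappa-1}=\zeta.\tag{4.10}$$
On the line, let $\varphi=\delta$. On the circle, let $\varphi$ be the representative of $\delta$ in $[-T/2,T/2)$. After passing to a subsequence, one of the four cases below occurs.

In the first two cases $(\rho,\varphi)\to(1,0)$, and we need a precise expansion. Put $\vartheta=|\rho-1|+|\varphi|$. Lemma 4.3 and (4.10) give
$$\epsilon_k-\rho^{2\kappa-1}\epsilon_j=O(h^2\vartheta)+o(h^3|j-k|)+o(h|\rho-1|)=o(h\vartheta).$$
The same holds for $\epsilon'_k-\rho^{2\kappa-2}\epsilon'_j$. The vectors $U_{s_k}-\rho^{2\kappa-1}U_{s_j}$ and $W_{s_k}-\rho^{2\kappa-2}W_{s_j}$ are $O(\vartheta)$. Integration by parts gives
$$\langle Y,U\rangle=\langle Z',W\rangle=0,\qquad\langle Y,U'\rangle-\gamma\langle Z',W'\rangle=\Lambda_0.$$
Substituting Lemma 4.3 into $S_{jk}$ therefore yields
$$S_{jk}/\alpha_k^2=\Omega(\rho,\varphi)-\Lambda_0h\varphi+o(h\vartheta).\tag{4.11}$$
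Note that $\Omega(1,0)=0$, $\partial_\varphi\Omega(\rho,0)=0$ and $\partial^2_\varphi\Omega(1,0)=2\Gamma$.

*Case 1: $\delta\to0$.* By (4.10), $\delta=(1+o(1))h(j-k)$, so $|\delta|\ge(1-o(1))h$. Taylor's formula in (4.11) gives
$$S_{jk}/\alpha_k^2=\Gamma\delta^2-\Lambda h\delta+o(\delta^2)\ge(\Gamma-|\Lambda|-o(1))\delta^2>0 .$$

*Case 2: on the circle, $(\rho,\varphi)\to(1,0)$ and $\delta\ne\varphi$.* Now $|\delta|\ge T-o(1)$. Hence $|\zeta-1|\ge(c-a/2-o(1))Th$. In the variable $\zeta$, at the point $(1,0)$, we have $\partial_\zeta\Omega=0$ and
$$\partial_\zeta^2\Omega=P(0)-\nu(2-\nu)Q(0)\ge\Psi(0).$$
By (4.11) and (4.9),
$$\begin{aligned}S_{jk}/\alpha_k^2&\ge\big(\tfrac12\Psi(0)-o(1)\big)(\zeta-1)^2+(\Gamma-o(1))\varphi^2-(|\Lambda|+o(1))h|\varphi|\\
&\ge h^2\Big(\tfrac12\Psi(0)(c-a/2)^2T^2-\frac{\Lambda^2}{4\Gamma}-o(1)\Big)>0 .\end{aligned}$$

*Case 3: on the circle, $(\rho,\varphi)$ stays away from $(1,0)$.* We include $j=*$ by setting $\rho=\varphi=0$. The sequences $\epsilon_j,\epsilon_j'$ tend to zero, and $\zeta\to0$ if $j$ stays bounded. Thus Lemma 4.3 gives
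$$S_{jk}/\alpha_k^2=\Omega(\rho,\varphi)+o(1+\zeta).$$
By Lemma 4.4 and $F>0$, the function $\Omega$ is at least a positive multiple of $1+\zeta$ along the sequence. So $S_{jk}>0$ for large $k$.

*Case 4: on the line, $j=*$, or $\delta\to\delta_\infty\in[-\infty,\infty]\setminus\{0\}$.* If $\delta_\infty$ is finite, then $\rho\to1$ and $S_{jk}/\alpha_k^2\to\Psi(0)-\Psi(\delta_\infty)>0$. Next, $\langle n_k,x_k\rangle/\alpha_k^2\to\Psi(0)>0$, which settles $j=*$. It remains to show that $\langle n_k,x_j\rangle=o(\alpha_k^2)$ when $|\delta|\to\infty$.

There is $L_0$ such that $\hat\lambda_i^\parallel$, $x_i+(r_i^\parallel,0)$ and $n_i-\mu_1(r_i^\parallel,0)$ are supported within distance $L_0$ of $-s_i$, for every $i$. Moreover, $r_i^\parallel$ is a linear combination of $\hat\lambda_1^\parallel,\dots,\hat\lambda_i^\parallel$. Hence, for $|\delta|>2L_0$,
$$\langle n_k,x_j\rangle=\begin{cases}\mu_1\langle r_k^\parallel,x_j^\parallel\rangle,&j<k,\\ \langle n_k^\parallel,\lambda_{j-1}^\parallel\rangle/t_j,&j>k.\end{cases}$$
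In the second expression, $\lambda_{j-1}^\parallel$ is a convex combination of $0$ and the vectors $\hat\lambda_i^\parallel$. Only those with $s_i\le s_k+2L_0$ contribute, and they have norm $O(1+\alpha_k)$. Together with (4.8), this shows that both expressions are $O((1+\alpha_k)^2/t_k)$. This is $o(\alpha_k^2)$ because $\kappa>0$.

Each case contradicts $S_{jk}<0$. Finally, fix $k$. On the line, the last estimate shows that $S_{jk}$ is bounded in $j$. On the circle, $F_j=F\alpha_j^2$ and $x_j=O(\alpha_j)$, so $S_{jk}\to+\infty$ as $j\to\infty$. Thus $\inf_jS_{jk}$ is finite. □

We can now match the exponents of Theorem 3.1.

**Theorem 4.1.** *Let $\gamma\in(0,1)$ and $0<\kappa<\kappa_*$. There are a problem (4.1) on a separable Hilbert space, a starting point and $c_0>0$ such that, for all large $K$,*
$$\min\{\|x_K\|,\|y_K\|\}\ge c_0K^{\kappa-1/2},\qquad f(x_K)+g(y_K)\ge c_0K^{2\kappa-1},\qquad\|y_K-x_K\|\ge c_0K^{\kappa-1}.\tag{4.12}$$
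*For each $K$, the same starting point and first $K$ iterates occur for a problem (4.1) of dimension at most $2K+2$.*

*Proof.* It suffices to treat $\kappa$ close to $\kappa_*$. Let $w=\sqrt{(1+\gamma)\mu}$. Since $\kappa_*>0$, we have $w<1$, and hence $w>\mu$. For the pairs of Lemma 4.2, $(\Gamma,\Lambda)$ can be made arbitrarily close to
$$\bar\Gamma=\tfrac12w(w-\mu),\qquad\bar\Lambda=(\sigma-2c)w-\tfrac32w^2 .$$
These values satisfy
$$\bar\Lambda+\bar\Gamma=w(\sigma-\mu/2-w-2c).\tag{4.13}$$
The right side equals $2aw(\kappa_*-\kappa)$. It lies in $(0,2\bar\Gamma)$ when $\kappa$ is close to $\kappa_*$. Thus some admissible pair has $|\Lambda|<\Gamma$.

Lemmas 4.5 and 4.1 provide the problem and the run. Lemma 4.3 gives the first and third bounds in (4.12). Strong convexity gives the second.

For the last claim, restrict $f$ and $g$ to the span of $y_0,\lambda_0,x_1,y_1,\dots,x_K,y_K$. This subspace contains the minimizers of the first $K$ pairs of subproblems. □

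The construction on the circle gives divergence in a fixed dimension.

**Theorem 4.2.** *Let $\sigma>\mu/2+\sqrt{2\mu}$. There are an integer $n$ and $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$, some problem (4.1) on $\mathbb R^n$ has a run of (1.2) along which*
$$\|x_K\|\to\infty,\qquad\|y_K\|\to\infty,\qquad f(x_K)+g(y_K)\to\infty,\qquad\|y_K-x_K\|\to\infty .$$
*If $\sigma>2\sqrt\mu$, one can take $n=5$.*

*Proof.* It suffices to verify the hypotheses of Lemma 4.5 on the circle. Then (4.12) follows as before, now with $\kappa>1$.

Let $w=\sqrt{2\mu}$, so that $\mu<w<1$. Fix $c>0$ such that the right side of (4.13) lies in $(0,2\bar\Gamma)$. Evaluate $\Lambda_0$ at $\gamma=1$. For the pairs of Lemma 4.2, $(\Gamma,\Lambda_0)$ again approaches $(\bar\Gamma,\bar\Lambda)$. Fix an admissible pair on the line with $|\Lambda_0|<\Gamma$.

Choose $T$ with $\Psi(0)c^2T^2>2\Gamma$. Require also that $T$ exceed twice the length of an interval containing the supports of $U$ and $Z$. Periodizing $U$ and $Z$ then leaves their norms, and the values of $P,Q$ on $[-T/2,T/2]$, unchanged.

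Replace the periodized functions by Fourier partial sums of high order. These converge with all derivatives. Since $\Psi$ is even and has a strict nondegenerate maximum at $0$, admissibility and both strict inequalities persist. This fixes $\mathcal V$, and hence $n$.

Now let $\gamma\to1$ with $\kappa=c/a$. Eventually $|\Lambda|=|\Lambda_0|<\Gamma$, $\kappa\ge\kappa_0$ and $a<c$. The left side of (4.9) then exceeds $\Gamma^2>\Lambda^2$, as required.

Suppose next that $\sigma>2\sqrt\mu$. Take $w=\sqrt\mu>\mu$ and $T=2\pi/\sqrt w$. Let $\mathcal V$ consist of the complex multiples of $U(x)=T^{-1/2}e^{i\sqrt wx}$, so that $n=5$. Take $Z=-\sqrt V\,U/w$ with $0<V<w-\mu$. Then $\Psi(\delta)=(w-\mu-V)\cos(\sqrt w\delta)$, and the pair is admissible. Define $c$ by
$$2c=\sigma-w-\frac{1+\gamma}2+\frac{\gamma V}w .$$
This gives $\Lambda=0$. For $V$ close to $w-\mu$, the limit of $2c$ as $\gamma\to1$ is close to $\sigma-2\sqrt\mu>0$. Hence $\kappa=c/a\to\infty$, and all hypotheses hold for $\gamma$ near $1$. □

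When $\kappa_*=0$, no additional strong convexity improves the uniform orders.

**Theorem 4.3.** *Let $\gamma\in(0,1)$ and $\kappa_*=0$. There is $c_0>0$ such that, for each large $K$, some problem (4.1) on $\mathbb R^2$ has a run with $R=1$ and an index $k\in(K,2K]$ satisfying*
$$\min\{\|x_k\|,\|y_k\|\}\ge c_0/\sqrt k,\qquad f(x_k)+g(y_k)\ge c_0/k,\qquad\|y_k-x_k\|\ge c_0/k .$$

*Proof.* Let $0<\epsilon\le1$. Take $f=\frac{\mu_1}2\|\cdot\|^2$ on the line $\mathbb R(1,\epsilon)$ and $g=\frac{\mu_2}2\|\cdot\|^2$ on the line $\mathbb R(1,0)$. Both functions are $+\infty$ elsewhere. Start from $y_0=0$ and $\lambda_0=(0,1)$. A second subscript denotes a coordinate.

By (3.7) and (3.13), uniformly in $\epsilon$,
$$\|z_k\|\le C,\qquad\|x_k\|+\|y_k\|\le C/\sqrt k,\qquad\|r_k\|\le C/k.$$
Since $r_{k,2}=-\epsilon x_{k,1}$, we get $|\hat\lambda_{k,2}-1|\le C'\epsilon\sqrt k$ for some $C'\ge1$. Choose $\epsilon=1/(2C'\sqrt{2K})$. Then $\hat\lambda_{k,2}\ge1/2$ for $k\le2K$.

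The conditions (3.1) give
$$\epsilon\hat\lambda_{k,2}=\Delta(z_{k,1}-\sigma y_{k,1})+\mu_2y_{k,1}+\mu_1(1+\epsilon^2)x_{k,1}.$$
Sum over $K<k\le2K$ and use $y_{k,1}=x_{k,1}+O(1/k)$. This yields
$$\epsilon K/2\le C''+2\mu\sum_{K<k\le2K}|x_{k,1}|.$$
For large $K$, some $k$ in this range has $|x_{k,1}|\ge\epsilon/(8\mu)$. The three bounds follow from $\epsilon|x_{k,1}|\le\|r_k\|\le C/k$ and strong convexity. □

We finish by expressing the two thresholds in the parameters of [6].

**Corollary 4.1.** *Fix $\beta,\iota_1,\iota_2>0$ and $\tau\in(0,1]$, and let $\mu=(\iota_1+\iota_2)/\beta$. Consider all finite-dimensional problems (1.1) with these moduli, a KKT point and $\|A\|=\|B\|=1$. Allow all $D\succ0$ and all starting points, and define $R$ with $M=D$.*

*(i) Let $\gamma\in(0,1)$. The bound $\|(x_K,y_K)-(x^*,y^*)\|\le CR/\sqrt K$ holds with one constant $C$ on this class if and only if*
$$1-\tau\le\mu/2+\sqrt{(1+\gamma)\mu}.$$

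*(ii) The iterates $(x_K,y_K)$ converge to the solution on this class for every $\gamma\in(0,1)$ if and only if*
$$1-\tau\le\mu/2+\sqrt{2\mu}.$$

*Proof.* For sufficiency, apply Theorem 3.1 with $\sigma=1-\tau$. In (i) we have $\kappa_*=0$. In (ii), either $\kappa_*=0$, or $\mu<1$ and
$$\kappa_*\le\frac{\sqrt{2\mu}-\sqrt{(1+\gamma)\mu}}{2(1-\gamma)}=\frac{\sqrt\mu}{2(\sqrt2+\sqrt{1+\gamma})}<\frac12 .$$

If the stated condition fails, choose $\sigma<1-\tau$ that still exceeds its right side. Take $D=(1-\tau-\sigma)\beta I$. Theorem 4.1 then rules out the bound in (i), and Theorem 4.2 rules out the convergence in (ii). □

## 5. CONCLUSIONS

On strongly convex problems with a KKT point, the worst-case exponents of APIPL-ADMM are $\kappa_*-\frac12$ for the iterates, $2\kappa_*-1$ for the objective values and $\kappa_*-1$ for the violation of constraints. The rates stated in [6] hold uniformly exactly when $\sigma\le\mu/2+\sqrt{(1+\gamma)\mu}$. For a given problem and a given $\sigma>0$, this is an upper limit on the penalty parameter $\beta$. If $\sigma>\mu/2+\sqrt{2\mu}$ and $\gamma$ is close to $1$, the method can diverge on a fixed finite-dimensional problem.

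Two finer questions are not settled here. For $\kappa_*>0$, our examples reach every exponent below $\kappa_*$, but we have not shown that $\kappa_*$ itself is attained. We also have not determined the best asymptotic exponent when both $\gamma$ and the dimension are fixed.

## REFERENCES

[1] D. Gabay, B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, Comput. Math. Appl. 2 (1976), 17-40.

[2] M. Li, D. Sun, K.-C. Toh, A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization, SIAM J. Optim. 26 (2016), 922-950.

[3] B. He, F. Ma, X. Yuan, Optimally linearizing the alternating direction method of multipliers for convex programming, Comput. Optim. Appl. 75 (2020), 361-388.

[4] J.W. Chen, Y.Y. Wang, H.J. He, Y.B. Lv, Convergence analysis of positive-indefinite proximal ADMM with a Glowinski's relaxation factor, Numer. Algorithms 83 (2020), 1415-1440.

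[5] H. Li, Z. Lin, Accelerated alternating direction method of multipliers: An optimal $O(1/K)$ nonergodic analysis, J. Sci. Comput. 79 (2019), 671-699.

[6] J. Liu, J. Chen, J. Zheng, X. Zhang, Z. Wan, A new accelerated positive-indefinite proximal ADMM for constrained separable convex optimization problems, J. Nonlinear Var. Anal. 6 (2022), 707-723.

[7] Y. Xu, Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming, SIAM J. Optim. 27 (2017), 1459-1484.

[8] X. He, N.J. Huang, Y.P. Fang, Accelerated linearized alternating direction method of multipliers with Nesterov extrapolation, arXiv:2310.16404 (2023).

[9] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021), 1-35.

[10] J. Bai, Y. Chen, Y.-H. Dai, Y.-J. Liu, A faster proximal-indefinite augmented Lagrangian method with $O(1/k^2)$ convergence rate, Optimization Online (2025).

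[11] N. Zhang, B. Liu, L. Zhang, Halpern-accelerated majorized ADMM with optimal non-ergodic convergence under degenerate preconditioning, arXiv:2609.38808 (2026).

[12] H. Attouch, Z. Chbani, H. Riahi, Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$, ESAIM Control Optim. Calc. Var. 25 (2019), Article 2.

[13] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017), 307-345.

[14] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).
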